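# Latent Factor Analysis of Non-Gaussian Stars: Recovery by Wyner's Common Information and the Dominance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian star, the latent variable attains Wyner's common information exactly when no edge dominates the others. We study the same question for non-Gaussian stars with many observables. When the edges have comparable strength, we prove that the true latent variable attains the common information up to $o(1)$ and is asymptotically the only minimizer. This holds for general alphabets, for any fixed latent dimension, and uniformly over all priors. In particular, the common information of a regular Bayesian sample obeys the Clarke–Barron formula, including its constant term. We then find the exact threshold at which one strong Gaussian edge dominates $n$ edges with finite alphabets. The Gaussian condition keeps its form, but its weights are not given by Fisher information. They are dual sub-Gaussian norms, which can be arbitrarily smaller.

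## I. INTRODUCTION

A latent factor model explains the dependence among observables $X=(X_1,\dots,X_n)$ by a hidden variable that makes them conditionally independent. There are many such variables. Wyner's common information [2], [3] selects the one that carries the least information:
$$C(X)=\inf\{I(X;W):\ \text{the } X_j \text{ are independent given } W\}.\tag{1}$$
When the data come from a star with latent centre $Y$, the basic question is whether (1) returns $Y$.

Earlier work falls into three groups.

The first gives exact answers for special channels. The centre is optimal for symmetric binary and equicorrelated Gaussian stars [3], [4], and for identical additive Gaussian noises with any prior [5]. For Gaussian vectors, (1) reduces to constrained minimum determinant factor analysis [6], [7]. Hasan, Wei and Moharrer [1] treated the Gaussian star with loadings $\alpha_j$. They showed that the centre is optimal if and only if the largest of the numbers $\theta_j=|\alpha_j|/\sqrt{1-\alpha_j^2}$ is at most the sum of the others.

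The second gives general bounds. The dual total correlation bound [8] yields
$$I(X;Y)-C(X)\le\sum_jI\big(X_j;Y\mid (X_i)_{i\ne j}\big).$$
For smooth models the right side is of constant order. It therefore determines neither the constant term of $C(X)$ nor the minimizer.

The third concerns mixtures of product laws. Finite de Finetti theorems [9], [10] produce approximate representations, and identifiability theorems [11] give uniqueness when the number of latent classes is fixed. In (1) the representation must be exact, and $W$ is unrestricted.

This paper proves two main results.

* **Recovery (Theorem 1).** For every regular star, $C(X)=I(X;Y)-o(1)$, and every near-minimizer is asymptotically equivalent to $Y$. The formula also holds for every exchangeable sequence on a finite alphabet (Proposition 1).
* **The threshold (Theorems 2 and 3).** Consider $n$ edges with finite alphabets and one Gaussian edge of amplitude $\theta_0$ proportional to $n$. The centre is asymptotically optimal if and only if $\theta_0\le\sum_j\theta_j(y)$, to leading order, at every latent value $y$. Here $\theta_j(y)$ is the best ratio of signal to noise among statistics of $X_j$, with noise measured by the sub-Gaussian norm.

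In [1], $\theta_j^2$ is the Fisher information of edge $j$, so local asymptotic normality suggests Fisher information as the general weight. That prediction fails whenever a score is skewed.

Our results are asymptotic in $n$. Above the threshold we bound the gain over the star, but we do not find its exact limit.

## II. DEFINITIONS AND NOTATIONS

All spaces are standard Borel and logarithms are natural. We write $D$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $H$ for discrete entropy. We write $h$ for entropy when one coordinate is continuous. A variable $W$ *separates* $X$ if it is admissible in (1).

Let $p$ be a strictly positive law on a finite alphabet $\mathcal X$, and put $\langle p,\varphi\rangle=\sum_xp(x)\varphi(x)$. The *sub-Gaussian norm* of $\varphi:\mathcal X\to\mathbb R$ is given by
$$\sigma_p(\varphi)^2=\sup_{\lambda\ne0}\frac2{\lambda^2}\log\big\langle p,e^{\lambda(\varphi-\langle p,\varphi\rangle)}\big\rangle=\sup_{q\ne p}\frac{\langle q-p,\varphi\rangle^2}{2D(q\|p)}.\tag{2}$$
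The second equality is the Bobkov–Götze duality [12]. This is a norm on functions modulo constants. It is jointly continuous in $(p,\varphi)$, because the first expression extends continuously to $\lambda\in[-\infty,\infty]$.

Let $y\mapsto p(y)$ be a smooth family of such laws, with derivative $\dot p$ and score $\ell=\dot p/p$. Its *amplitude* is the continuous function
$$\theta(y)=\max\{\langle\dot p(y),\varphi\rangle:\ \sigma_{p(y)}(\varphi)\le1\}.\tag{3}$$

The sub-Gaussian norm is at least the standard deviation. Hence $\theta^2$ is at most the Fisher information $\mathcal F=\langle p,\ell^2\rangle$. Equality holds exactly when $\sigma_p(\ell)^2=\mathcal F$, which forces $\langle p,\ell^3\rangle=0$. Applied to a Gaussian edge, formula (3) gives the number $\theta_j$ of [1].

## III. FORMULATION OF THE PROBLEM

Given $Y=y$, let $X_1,\dots,X_n$ be independent with laws $p_j(y)$, and put $P_y=\bigotimes_{j=1}^np_j(y)$. The vector of all observables is $X$. We study the gain over the star,
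$$\Delta_n=I(X;Y)-C(X)\ge0,$$
in two settings.

**Regular stars.** Let $\varphi_j$ be functions with values in the unit ball of $\mathbb R^d$. For a set $E$ of indices put
$$m_E(y)=\frac1{|E|}\sum_{j\in E}\mathbb E[\varphi_j(X_j)\mid Y=y].$$
The channels $p_1,p_2,\dots$ are *regular* if $d$, the $\varphi_j$ and constants $L,k_0$ can be chosen so that
$$D(p_j(y)\|p_j(y'))\le L\,\|m_E(y)-m_E(y')\|^2\tag{4}$$
for all $j,y,y'$ and every set $E$ of at least $k_0$ consecutive indices. The prior is arbitrary and may change with $n$.

The following families are regular.

* Identical channels into a finite alphabet, with probabilities bounded away from zero. Take $\varphi_j$ to be the indicator vector. Singular models are included.
* Unequal binary items on an interval, with response probabilities in $[c,1-c]$ and slopes in $[c,1/c]$. Take $\varphi_j(x)=x$.
* Identical channels from an identifiable family on a compact convex parameter set in a Euclidean space. Here we require that the family be $C^1$ in $L^1$ with injective derivative, and that $D(p(y)\|p(y'))=O(\|y-y'\|^2)$. By compactness, the means of finitely many bounded functions give a bi-Lipschitz embedding.

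**Stars with one strong edge.** Let $Y$ have a continuous density $\pi$ on $\mathbb R$, supported in the interior of a compact interval $\mathbb I$. Each of $X_1,\dots,X_n$ uses one of finitely many channels $p_\tau$ into a finite alphabet $\mathcal X$. The fraction of observables of type $\tau$ tends to $w_\tau>0$.

On $\mathbb I$, the channels are $C^\infty$ and strictly positive, and $y\mapsto(p_\tau(y))_\tau$ is injective with nonzero derivative. There is one further observable,
$$X_0=Y+Z/\theta_0,\qquad\theta_0=\rho n,$$
where $\rho>0$ is fixed and $Z$ is an independent standard Gaussian.

Let $\theta_\tau$ be the amplitude of $p_\tau$, and put $\bar\theta=\sum_\tau w_\tau\theta_\tau>0$. We call the star *non-dominant* if
$$\rho\le\bar\theta(y)\quad\text{for every }y\in\operatorname{supp}\pi,\tag{5}$$
and *dominant* otherwise.

## IV. SOLUTIONS TO THE COMMON INFORMATION PROBLEM

We treat regular stars first, and then the two sides of (5).

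### A. Regular Case

The idea is to hold out a small block of observables. That block determines the posterior law of a local mean, whichever separating variable is used to define the mean.

Fix $\varepsilon\in(0,1/4)$ and let $n$ be large. Put
$$k=\lceil\varepsilon n\rceil,\qquad B=\{1,\dots,k\},\qquad G=\{k+1,\dots,n\},\qquad r=\sqrt{\varepsilon/n}.$$
Constants $c$ depend only on $d$ and $L$. Constants $c_\varepsilon$ may also depend on $\varepsilon$.

Let $\xi\in\mathbb R^d$ be an independent vector with finite second moment whose characteristic function vanishes outside the unit ball. Its density can be taken proportional to the squared modulus of the Fourier transform of a smooth bump.

Suppose that $A$ is independent of $X_j$ given $Y$. For any function $e$ and any $E$ as in (4),
$$I(X_j;Y\mid A)\le2L\,\mathbb E\|m_E(Y)-e(A)\|^2.\tag{6}$$
Indeed, let $Y'$ be a conditionally independent copy of $Y$ given $A$. Convexity bounds the left side by $\mathbb ED(p_j(Y)\|p_j(Y'))$, and (4) applies. Taking $A=X_G$, $E=G$ and $e$ the sample mean of the $\varphi_i(X_i)$, $i\in G$, gives
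$$I(X_j;Y\mid X_G)\le4L/n,\qquad j\in B.\tag{7}$$

For a separating variable $W$, define
$$M_W=\frac1k\sum_{j\in B}\mathbb E[\varphi_j(X_j)\mid W].$$
In particular, $M_Y=m_B(Y)$.

**Lemma 1.** *For every separating $W$, the laws of $(X_G,M_W+r\xi)$ and $(X_G,M_Y+r\xi)$ are at total variation distance at most*
$$\delta_n=c_\varepsilon\left(\frac{1+I(X;W)}n\right)^{2/(d+2)}.$$

**Proof of Lemma 1.** For $j\in B$ put
$$T_j=\mathbb E[\varphi_j(X_j)\mid X_G],\qquad\mu_j=\mathbb E[\varphi_j(X_j)\mid W]-T_j.$$
Let $T$ be the average of the $T_j$, and let $\eta=(1+I(X;W))/n$.

Conditional independence gives
$$\sum_{j\in B}I(X_j;W\mid X_G)=I(X_B;W\mid X_G)+\mathbb ED\Big(P_{X_B|X_G}\,\Big\|\,\bigotimes_{j\in B}P_{X_j|X_G}\Big).$$
The last term does not involve $W$. Taking $W=Y$ and using (7) shows that it is at most $4Lk/n$. Pinsker's inequality now yields
$$\mathbb E\,\frac1k\sum_{j\in B}\|\mu_j\|^2\le\frac{2I(X;W)}k+\frac{8L}n\le c_\varepsilon\eta.\tag{8}$$
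For $W=Y$, (7) gives the bound $8L/n$ directly.

Fix $\omega\in\mathbb R^d$ with $\|\omega\|\le1$, and put $a_j=\omega\cdot\mu_j/(kr)$. Conditioning first on $(W,X_G)$, we get
$$\mathbb E\Big[\prod_{j\in B}\Big(1+\frac{i\,\omega\cdot(\varphi_j(X_j)-T_j)}{kr}\Big)\,\Big|\,X_G\Big]=\mathbb E\Big[\prod_{j\in B}(1+ia_j)\,\Big|\,X_G\Big].\tag{9}$$
The left side is the same for every separating variable.

Since $|1+ia-e^{ia}|\le a^2/2$ and $|1+ia|\le e^{a^2/2}$, telescoping gives
$$\Big|\prod_j(1+ia_j)-e^{i\sum_ja_j}\Big|\le\frac12\Big(\sum_ja_j^2\Big)e^{\sum_ja_j^2/2}.$$
Here
$$\sum_ja_j=\frac{\omega\cdot(M_W-T)}r,\qquad\sum_ja_j^2\le\frac1{\varepsilon^2k}\sum_j\|\mu_j\|^2\le\frac4{\varepsilon^2}.$$
By (8) and (9), the conditional characteristic functions of $(M_W-T)/r$ and $(M_Y-T)/r$ given $X_G$ differ at $\omega$ by at most $c_\varepsilon\eta$ in expected absolute value.

Add $\xi$ to both vectors and call the resulting conditional densities $f_W$ and $f_Y$. Fourier inversion over the unit ball gives $\mathbb E\sup|f_W-f_Y|\le c_\varepsilon\eta$. We also have $\mathbb E\|(M_Y-T)/r+\xi\|^2\le c_\varepsilon$. Splitting the integral at radius $\lambda$,
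$$\mathbb E\int(f_Y-f_W)_+\le c_\varepsilon(\lambda^d\eta+\lambda^{-2}).$$
Choose $\lambda=\eta^{-1/(d+2)}$. Since $T$ is a function of $X_G$, this proves the lemma. ∎

**Theorem 1.** *For regular channels the following hold, uniformly over the prior.*

*(a) $C(X)=I(X;Y)-o(1)$.*

*(b) Suppose that $W=W_n$ separates $X$ and $I(X;W)\le C(X)+o(1)$. Then $W$ and $Y$ can be coupled so that*
$$\mathbb E\,\mathrm{TV}(P_{X|W},P_{X|Y})\to0.$$

*(c) Suppose that $W$ separates $X$ and only $I(X;W)=o(n)$. Then there are $k_n=o(n)$ and a randomized function $\hat Y$ of $W$ such that the laws of $(X_{k_n+1},\dots,X_n,\hat Y)$ and $(X_{k_n+1},\dots,X_n,Y)$ are $o(1)$ apart in total variation.*

Part (b) compares conditional laws of the whole sample. Part (c) says that every separating variable with sublinear information contains an approximate copy of the centre.

**Proof of Theorem 1.** Fix an $r$-net of the unit ball with at most $(3/r)^d$ points. Let $A_W$ be the point of the net nearest to $M_W+r\xi$, and define $A_Y$ in the same way. Then $\|A_Y-M_Y\|\le r(1+2\|\xi\|)$, so (6) gives
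$$I(X;Y\mid A_Y)\le\sum_jI(X_j;Y\mid A_Y)\le c\varepsilon.\tag{10}$$
In particular, $I(X;Y)=O(\log n)$. By (7) and (10),
$$I(X;Y)-I(X_G;A_Y)=I(X_B;Y\mid X_G)+I(X_G;Y\mid A_Y)\le c\varepsilon.\tag{11}$$

(a) It suffices to consider $W$ with $I(X;W)\le I(X;Y)+1$. For these, $\delta_n\log n\to0$.

By Lemma 1, we can realize $A_W$ and $A_Y$ together with the same $X_G$ so that they differ with probability at most $\delta_n$. Fano's inequality gives $H(A_Y\mid A_W)=o(1)$. Therefore
$$I(X;W)\ge I(X_G;A_W)\ge I(X_G;A_Y)-o(1)\ge I(X;Y)-c\varepsilon-o(1).\tag{12}$$
Let $\varepsilon\to0$.

(b) For $V\in\{W,Y\}$, let $\Lambda_V(a)$ be the law $P_{X_G|A_V=a}P_{X_B|X_G}$. By (11) and (12),
$$\mathbb ED\big(P_{X|V}\,\|\,\Lambda_V(A_V)\big)=I(X;V)-I(X_G;A_V)\le c\varepsilon+o(1).$$
Lemma 1 also gives
$$\sum_a\min\{\mathbb P(A_W=a),\mathbb P(A_Y=a)\}\;\mathrm{TV}(\Lambda_W(a),\Lambda_Y(a))\le2\delta_n.$$
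Couple $A_W$ and $A_Y$ maximally. Then draw $W$ given $A_W$, and $Y$ given $A_Y$. The triangle and Pinsker inequalities bound the distance in (b) by $c\sqrt\varepsilon+o(1)$. Let $\varepsilon\to0$ slowly with $n$.

(c) Obtain $\hat Y$ by feeding $A_W$ into the kernel $P_{Y|A_Y}$. By Lemma 1, (10) and Pinsker's inequality, the laws of $(X_G,\hat Y)$ and $(X_G,Y)$ are within $\delta_n+c\sqrt\varepsilon$. For fixed $\varepsilon$ we have $\delta_n\to0$, so we may again let $\varepsilon\to0$ slowly. ∎

Consider a regular i.i.d. family with $d_0$ parameters and Fisher matrix $\mathcal F$. Whenever the Clarke–Barron expansion of $I(X;Y)$ holds [13], part (a) gives
$$C(X_1,\dots,X_n)=\frac{d_0}2\log\frac n{2\pi e}+h(Y)+\frac12\,\mathbb E\log\det\mathcal F(Y)+o(1).$$

For a fixed exchangeable sequence on a finite alphabet, regularity can be dropped from part (a).

**Proposition 1.** *Let $X_1,X_2,\dots$ be exchangeable on a finite alphabet, and let $Y$ be the random law in de Finetti's theorem. Then $\Delta_n\to0$.*

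**Proof of Proposition 1.** Let $\hat P$ be the empirical law, and let $\bar Q$ be the average of the laws $P_{X_j|W}$. Put $\beta_n(q)=\mathbb E[N\log(N/(nq))]$, where $N\sim\mathrm{Bin}(n,q)$.

Among sums of $n$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function [14]. Hence
$$H(X\mid W)\le n\mathbb EH(\bar Q)=n\mathbb EH(\hat P)+n\mathbb ED(\hat P\|\bar Q)\le n\mathbb EH(\hat P)+\sum_x\mathbb E\beta_n(\bar Q(x)),$$
with equality throughout for $W=Y$.

We have $0\le\beta_n\le1$. Also $\beta_n(q)=(1-q)/2+o(1)$ as $nq\to\infty$, and $\beta_n(q)=o(1)$ as $nq\to0$. With $q=\bar Q(x)$, the conditional mean given $W$ of
$$\zeta_x=\tfrac12(1-\hat P(x))\,\mathbf 1\{\hat P(x)>0\}$$
has the same two expansions.

For fixed $M$, the event $n\bar Q(x)\in[1/M,M]$ has vanishing probability, uniformly in $W$. Indeed, on this event the count $n\hat P(x)$ lies in $[1,M']$ with conditional probability bounded below, for a suitable $M'$. But $\mathbb P(1\le n\hat P(x)\le M')\to0$, by dominated convergence over $Y$.

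Thus $\mathbb E\beta_n(\bar Q(x))=\mathbb E\zeta_x+o(1)$ uniformly over separating variables, including $Y$. It follows that $H(X\mid W)\le H(X\mid Y)+o(1)$. ∎

### B. Non-dominant Case

From now on the star has one strong edge. We use a dual certificate, in the spirit of Witsenhausen [15]. It is a function whose mean bounds the entropy of every product law.

Fix $\delta\in(0,1/2)$ and put $b_*=\min(\rho,\bar\theta)$. There are functions $\varphi_\tau(x,t)$, smooth in $t\in\mathbb I$, such that
$$\langle p_\tau(t),\varphi_\tau(\cdot,t)\rangle=0,\qquad\sigma_{p_\tau(t)}(\varphi_\tau(\cdot,t))^2\le1-\delta,\tag{13}$$
$$b(t):=\sum_\tau w_\tau\langle\dot p_\tau(t),\varphi_\tau(\cdot,t)\rangle\in[(1-2\delta)b_*(t),\,b_*(t)].\tag{14}$$

To construct them, take maximizers in (3) at a point $t_0$ and multiply them by $(1-\delta)b_*(t_0)/\bar\theta(t_0)$. The norm bound and (14) then hold near $t_0$. Both conditions are convex, so a smooth partition of unity preserves them. Finally, subtract the means.

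We write $\varphi_j$ for the function belonging to the type of $X_j$. For $t\in\mathbb I$ and $x\in\mathcal X^n$, define
$$F(t,x)=-\log P_t(x)+\frac12\sum_{i\ne j}\varphi_i(x_i,t)\varphi_j(x_j,t)+\log\frac{\sqrt{2\pi}}{n\,b(t)}.$$
For $t\notin\mathbb I$, put $F(t,x)=n\log|\mathcal X|+n+t^2$.

**Lemma 2.** *Uniformly over product laws $Q=Q_0\otimes\dots\otimes Q_n$ in which $Q_0$ has a density and a finite second moment,*
$$h(Q)\le\mathbb E_QF+o(1).$$

**Proof of Lemma 2.** Put
$$V(t)=\mathbb E_QF(t,X_1,\dots,X_n)-\sum_{j\ge1}H(Q_j).$$
Gibbs' inequality gives $h(Q_0)\le\int V\,dQ_0+\log\int e^{-V}$. It therefore suffices to prove that $\int e^{-V}\le1+o(1)$.

For $t\in\mathbb I$ put
$$D_Q(t)=\sum_{j\ge1}D(Q_j\|p_j(t)),\qquad\mu_j(t)=\langle Q_j,\varphi_j(\cdot,t)\rangle,\qquad M(t)=\sum_{j\ge1}\mu_j(t).$$
By (2) and (13), $\frac12\sum_j\mu_j^2\le(1-\delta)D_Q$. Hence
$$V(t)\ge\delta D_Q(t)+\frac{M(t)^2}2+\log\frac{\sqrt{2\pi}}{n\,b(t)}.$$
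Let $\mathcal S=\{t\in\mathbb I:D_Q(t)\le\sqrt n\}$. Its complement in $\mathbb R$ contributes $O(ne^{-\delta\sqrt n})$ to the integral.

Let $\bar Q_\tau$ be the average of the $Q_j$ of type $\tau$. For $t\in\mathcal S$, convexity and Pinsker's inequality give $\bar Q_\tau=p_\tau(t)+O(n^{-1/4})$ for every $\tau$. By injectivity and compactness, the diameter of $\mathcal S$ tends to zero uniformly in $Q$. Thus $\bar Q_\tau=p_\tau(t)+o(1)$ on the whole convex hull of $\mathcal S$.

Differentiating the first identity in (13) now gives
$$M'(t)=-n\,(b(t)+o(1))$$
on that hull. Since $b$ is bounded below, $M$ is monotone there, and
$$\int_{\mathcal S}e^{-V}\le(1+o(1))\int_{\operatorname{conv}\mathcal S}\frac{|M'(t)|}{\sqrt{2\pi}}\,e^{-M(t)^2/2}\,dt\le1+o(1).\qquad∎$$

**Theorem 2.** *Let $g(z)=\log z-\frac12(1-z^{-2})$ for $z\ge1$, and $g(z)=0$ for $z\le1$. Then*
$$\limsup_n\Delta_n\le\mathbb E\,g\big(\rho/\bar\theta(Y)\big).$$
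*In particular, $\Delta_n\to0$ for a non-dominant star.*

**Proof of Theorem 2.** Let $W$ separate $X$, with $I(X;W)<\infty$. Applying Lemma 2 to the conditional laws gives $h(X\mid W)\le\mathbb EF(X)+o(1)$, uniformly in $W$.

We compute $\mathbb EF(X)$ from the star. The event $X_0\notin\mathbb I$ has probability $e^{-\Omega(n^2)}$ and is negligible. Since $D(P_Y\|P_{X_0})=O(n|Y-X_0|^2)$, the first term of $F$ has mean $\mathbb EH(P_Y)+O(1/n)$.

Given $(Y,X_0)$, the variables $\varphi_j(X_j,X_0)$ are independent with means $O(|Y-X_0|)$. These means sum to
$$n\,(b(Y)+o(1))(Y-X_0)+O(n|Y-X_0|^2).$$
So the second term of $F$ has mean $\mathbb Eb(Y)^2/(2\rho^2)+o(1)$.

Finally, $h(X_0\mid Y)=\log(\sqrt{2\pi e}/(\rho n))$. Combining these facts,
$$I(X;Y)-I(X;W)=h(X\mid W)-h(X\mid Y)\le\mathbb E\Big[\frac{b(Y)^2}{2\rho^2}-\frac12+\log\frac\rho{b(Y)}\Big]+o(1).$$
Let $\delta\to0$ and use (14). ∎

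### C. Dominant Case

Suppose that (5) fails. By continuity there is a point $y_*$ with $\pi(y_*)>0$ and $\bar\theta(y_*)<\rho$.

We will construct a signed average of nearby laws $P_y$ whose weights have negative variance, and which is nevertheless a positive mixture of product laws. Signed mixtures of this kind occur in finite exchangeability [16]. Here we need to control their information cost. The negative variance leaves room to increase the conditional entropy of $X_0$.

The first lemma builds a cheap unbiased description of the score. Its weights follow Elfving's rule from optimal design [17]. Until stated otherwise, channels and scores are evaluated at $y_*$.

**Lemma 3.** *Let $\tau\sim w$ and, given $\tau$, let $\tilde X\sim p_\tau$. There are a finite-valued variable $U$ that determines $\tau$ and a function $s$ such that*
$$\mathbb E[s(U)\mid\tau,\tilde X]=\ell_\tau(\tilde X).$$
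*Moreover, $J=\mathbb Es(U)^2$ and $I_0=I(U;\tilde X\mid\tau)$ satisfy $J\ge\max_{\tau,x}\ell_\tau(x)^2$ and $2I_0J<\rho^2$.*

**Proof of Lemma 3.** Fix a type and drop its index. Put $\kappa(q)=\sqrt{2D(q\|p)}$. By (2), the unit ball of the norm dual to $\sigma_p$ is the closed convex hull of the vectors $\pm(q-p)/\kappa(q)$. So there is a finite representation
$$\dot p=\sum_a\lambda_a(q_a-p),\qquad\lambda_a\ne0,\quad q_a\ne p,$$
in which $\theta'=\sum_a|\lambda_a|\kappa(q_a)$ is as close to $\theta$ as we wish. The sum is empty if $\dot p=0$.

For small $\eta>0$, let $U=a$ with probability $\eta|\lambda_a|/\kappa(q_a)$, and in that case let $\tilde X\sim q_a$. Otherwise let $U=0$ and $\tilde X\sim q_0$, where $q_0=p+O(\eta)$ is chosen to make the marginal law equal to $p$. Put
$$s(a)=\frac{\lambda_a}{\mathbb P(U=a)}-\sum_{a'}\lambda_{a'},\qquad s(0)=-\sum_{a'}\lambda_{a'}.$$
Then $\sum_u\mathbb P(U=u)s(u)q_u=\dot p$, which is the unbiasedness claim. Also
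$$\mathbb Es^2=\theta'/\eta+O(1),\qquad I(U;\tilde X)=\eta\theta'/2+O(\eta^2).$$

Use the same $\eta$ for every type, and include $\tau$ in $U$. As $\eta\to0$ we get $J\to\infty$ and $2I_0J\to(\sum_\tau w_\tau\theta'_\tau)^2$. This limit can be made smaller than $\rho^2$. ∎

Let $e_l$ denote the elementary symmetric polynomial of degree $l$.

**Lemma 4.** *For every $\beta\in(0,1)$ there are an even integer $m$, a number $\delta>0$ and coefficients $c_0,\dots,c_m$ with the following properties.*

* *We have $c_0=1$ and $c_2\le-(1-\beta)/2$, and the odd coefficients vanish.*
* *The multi-affine function $\Phi(a)=\sum_lc_l\,l!\,e_l(a)$ is positive at every real vector $a$, of any length, with $\sum_ia_i^2\le1+3\delta$ and $\max_i|a_i|\le\delta$.*

**Proof of Lemma 4.** Let $Z$ be standard Gaussian. Choose an even, strictly positive polynomial $\Psi$ with $\mathbb E\Psi(Z)=1$ and $\mathbb EZ^2\Psi(Z)\le\beta$. To obtain one, approximate a narrow even bump by an even polynomial in $L^2((1+z^2)e^{-z^2/2}dz)$. Then square it, add a small constant and normalize.

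Let $m$ be the degree of $\Psi$, so that $\Psi(z)\ge c(1+|z|)^m$ for some $c>0$. Define Hermite polynomials by
$$e^{zT-z^2S/2}=\sum_l\mathrm{He}_l(T;S)\frac{z^l}{l!},$$
and expand $\Psi=\sum_lc_l\mathrm{He}_l(\cdot\,;1)$. These coefficients have the first property.

Put $T=\sum_ia_i$ and $S=\sum_ia_i^2$. As formal power series,
$$\sum_le_l(a)z^l=\exp\Big(zT-\frac{z^2S}2+\sum_{l\ge3}\frac{(-1)^{l-1}z^l}l\sum_ia_i^l\Big).$$
The power sums of order at least three are $O(\delta)$. Hence
$$\Phi(a)=\sum_lc_l\mathrm{He}_l(T;S)+O\big(\delta(1+|T|)^m\big).$$

For $S\le1$ the sum on the right equals $\mathbb E\Psi(T+\sqrt{1-S}\,Z)$, which is at least $c(1+|T|)^m$ by Jensen's inequality. For $1\le S\le1+3\delta$ it equals $\Psi(T)+O(\delta(1+|T|)^m)$. Take $\delta$ small. ∎

**Lemma 5.** *There are an even polynomial $R(z)=R_0+R_2z^2+\cdots$ with $R_0>0$, a number $\Gamma<-\rho^2R_2$ and a neighbourhood $\mathcal N$ of $y_*$ with the following property. For all large $n$ and all $y\in\mathcal N$,*
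$$R(n^{-1}\partial_y)P_y=\sum_\omega\alpha_\omega(y)\,Q_{\omega,y},\qquad\sum_\omega\alpha_\omega(y)\,D(Q_{\omega,y}\|P_y)\le\Gamma.\tag{15}$$
*The sum is finite, the weights are nonnegative, the $Q_{\omega,y}$ are product laws, and all are measurable in $y$.*

**Proof of Lemma 5.** We call a weighted sum of divergences as in (15) the *cost* of a decomposition. Choose $\beta$ with $2I_0J<(1-\beta)\rho^2$, and take $\Phi$ and $\delta$ from Lemma 4.

*Step 1: a fixed number of observables.* Let $K$ be large, and take $K$ independent copies $(\tau_i,\tilde X_i,U_i)$ of the triple in Lemma 3. Let $\mathcal G$ be the $\sigma$-field generated by all the $(\tau_i,\tilde X_i)$. Write $p_{\boldsymbol\tau}=\bigotimes_ip_{\tau_i}$, and let $q_{\boldsymbol U}$ be the product law of $(\tilde X_i)_i$ given $(U_i)_i$. Put
$$f=\Phi\Big(\Big(\frac{s(U_i)}{\sqrt{KJ}}\Big)_{i\le K}\Big),\qquad S=\frac1{KJ}\sum_is(U_i)^2,\qquad f^\circ=f\,\mathbf 1\{S\le1+\delta\}.$$

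By Lemma 4, $f>0$ whenever $S\le1+3\delta$, so $f^\circ\ge0$. By multi-affinity,
$$\bar f:=\mathbb E[f\mid\mathcal G]=\Phi\Big(\Big(\frac{\ell_{\tau_i}(\tilde X_i)}{\sqrt{KJ}}\Big)_{i\le K}\Big).$$
This is positive everywhere, because $\ell_\tau^2\le J$. Since $\mathbb Es(U)=0$, orthogonality gives $\mathbb Ef=1$ and $\mathbb Ef^2\le\sum_lc_l^2\,l!$.

We have $|f|=O(K^{m/2})$ and $\mathbb ES=1$. The variable $S$ is an average of bounded independent terms, both unconditionally and given $\mathcal G$. Let $\mathcal E$ be the event $|S-\mathbb E[S\mid\mathcal G]|\ge\delta$. Hoeffding's inequality gives a number $\zeta>0$, exponentially small in $K$, such that
$$\mathbb E\big[|f|\mathbf 1_{\mathcal E}\mid\mathcal G\big]\le\zeta\quad\text{everywhere},\qquad\mathbb E|f-f^\circ|\le\zeta.$$

We claim that
$$\mathbb E[f^\circ\mid\mathcal G]\le\bar f+\zeta\quad\text{everywhere}.\tag{16}$$
If $\mathbb E[S\mid\mathcal G]\ge1+2\delta$, then $f^\circ$ vanishes off $\mathcal E$, and (16) follows from $\bar f>0$. Otherwise $S\le1+3\delta$ off $\mathcal E$, so $f^\circ\le f$ there. On $\mathcal E$ we have $f^\circ-f\le|f|$, and (16) follows again.

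For each type vector $\boldsymbol\tau$, (16) gives
$$(\bar f+\zeta)\,p_{\boldsymbol\tau}=\mathbb E[f^\circ q_{\boldsymbol U}\mid\boldsymbol\tau]+\text{a nonnegative remainder}.\tag{17}$$
The remainder has mean mass at most $2\zeta$. Split it into point masses, which are product laws with divergence $O(K)$ from $p_{\boldsymbol\tau}$.

The variable $D(q_{\boldsymbol U}\|p_{\boldsymbol\tau})$ has mean $KI_0$ and variance $O(K)$. By Cauchy–Schwarz, the cost of (17) relative to $p_{\boldsymbol\tau}$, averaged over $\boldsymbol\tau$, is therefore
$$\mathbb E\big[f^\circ D(q_{\boldsymbol U}\|p_{\boldsymbol\tau})\big]+O(K\zeta)=KI_0+O(\sqrt K).$$

With $(K)_l$ the falling factorial, define
$$R(z)=\zeta+\sum_lc_l\,(K)_l\,(KJ)^{-l/2}z^l.$$
Then $-R_2\ge(1-\beta)(K-1)/(2J)$. Fix $K\ge m$ so large that the mean cost is below $-\rho^2R_2$, and choose $\Gamma$ strictly between the two.

*Step 2: passing to $n$ observables.* Expand $n^{-l}\partial_y^lP_y/P_y$ by the product rule. The terms that differentiate $l$ distinct factors give $1+O(1/n)$ times the average, over $l$-tuples of distinct indices, of the product of their scores. The remaining terms are averages of bounded functions over shorter tuples, with coefficients $O(1/n)$.

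Each such average can be computed by first choosing a $K$-tuple $\boldsymbol i$ of distinct indices, and then averaging within it. Hence
$$R(n^{-1}\partial_y)P_y(x)=P_y(x)\cdot\operatorname*{avg}_{\boldsymbol i}\,f_{n,y}(\tau_{\boldsymbol i},x_{\boldsymbol i}),$$
where $f_{n,y}\to\bar f+\zeta$ as $n\to\infty$ and $y\to y_*$.

The limit is strictly positive on a finite set. So for any $\delta'>0$, the measure
$$f_{n,y}\,p_{\boldsymbol\tau}(y)-(1-\delta')(\bar f+\zeta)\,p_{\boldsymbol\tau}(y_*)$$
is nonnegative with mass $O(\delta')$, once $n$ is large and $y$ is near $y_*$. Split it into point masses, and decompose the subtracted measure by (17). Then tensor every component with $\bigotimes_{j\notin\boldsymbol i}p_j(y)$.

The type vector of a uniform $\boldsymbol i$ converges in law to $w^{\otimes K}$. The resulting cost is therefore the cost in Step 1 plus $O(\delta')+o(1)$, as $n\to\infty$ and $y\to y_*$. For small $\delta'$ and a small neighbourhood $\mathcal N$, this proves (15). ∎

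**Theorem 3.** *For a dominant star, $\liminf_n\Delta_n>0$. Consequently, $C(X)=I(X;Y)-o(1)$ if and only if (5) holds.*

**Proof of Theorem 3.** Shrink $\mathcal N$ so that $\pi$ is bounded below on it. Let $\chi$ be a smooth probability density with compact support in $\mathcal N$. Let $\gamma$ be the $N(0,\rho^{-2})$ density. Choose a smooth, compactly supported density $\psi$ so close to $\gamma$ that
$$\Gamma+R_0D(\psi\|\gamma)<-\rho^2R_2.\tag{18}$$
Write $\gamma_n(t)=n\gamma(nt)$ and $\psi_n(t)=n\psi(nt)$. Put
$$u(y,x_0)=\chi(y)\psi_n(x_0-y),\qquad v=R(n^{-1}\partial_y)u.$$

The function $v$ is supported where $y\in\mathcal N$ and $|x_0-y|=O(1/n)$. On that set,
$$v(y,x_0)=n\chi(y)\,(R(\partial)\psi)\big(n(x_0-y)\big)+O(1).\tag{19}$$
In particular, $|v|\le c\,\pi(y)\gamma_n(x_0-y)$, with $c$ independent of $n$.

Since $R$ is even, integration by parts gives $\int vP_y\,dy=\int u\,R(n^{-1}\partial_y)P_y\,dy$. By (15), the density of $X$ is therefore exactly
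$$\int\big[\pi(y)\gamma_n(x_0-y)-\varepsilon v(y,x_0)\big]P_y(x)\,dy+\varepsilon\int\sum_\omega\alpha_\omega(y)\,u(y,x_0)\,Q_{\omega,y}(x)\,dy.\tag{20}$$
For small fixed $\varepsilon>0$, this is a positive mixture of product laws. Let $W$ be the label of the component: $y$ in the first integral, and $(y,\omega)$ in the second. Then $W$ separates $X$. It remains to compare conditional entropies.

*The observables $X_1,\dots,X_n$.* All derivatives of $t\mapsto\langle P_t,-\log P_y\rangle$ are $O(n)$, and $R$ has no linear term. Hence (15) gives
$$\sum_\omega\alpha_\omega H(Q_{\omega,y})\ge\big\langle R(n^{-1}\partial_y)P_y,-\log P_y\big\rangle-\Gamma=R_0H(P_y)-\Gamma+O(1/n).$$
Also $\int v\,dx_0=R_0\chi(y)+O(n^{-2})$ and $H(P_y)=O(n)$. The terms $R_0H(P_y)$ from the two integrals in (20) cancel, which leaves
$$H(X_1,\dots,X_n\mid W)-H(X_1,\dots,X_n\mid Y)\ge-\varepsilon\Gamma-O(1/n).\tag{21}$$

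*The observable $X_0$.* Write the entropy of each component as its cross-entropy with $\gamma_n(\cdot-y)$ minus its divergence from that density. The cross-entropy is a constant plus $\rho^2/2$ times the mean of $n^2(x_0-y)^2$.

We have $\sum_\omega\alpha_\omega=R_0$. By (19), passing from the star to (20) changes the overall mean of $n^2(x_0-y)^2$ by
$$\varepsilon\int t^2\big(R_0\psi-R(\partial)\psi\big)(t)\,dt+O(1/n)=-2\varepsilon R_2+O(1/n).$$

Components of the first integral have density ratio $1+O(\varepsilon)$ with respect to $\gamma_n(\cdot-y)$, so their divergence is $O(\varepsilon^2)$. Components of the second contribute $\varepsilon R_0D(\psi\|\gamma)$ in total. Thus
$$h(X_0\mid W)-h(X_0\mid Y)\ge-\varepsilon\rho^2R_2-\varepsilon R_0D(\psi\|\gamma)-O(\varepsilon^2)-O(1/n).\tag{22}$$

Adding (21) and (22) gives
$$\liminf_n\Delta_n\ge\varepsilon\big(-\rho^2R_2-\Gamma-R_0D(\psi\|\gamma)\big)-O(\varepsilon^2).$$
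By (18), this is positive for small $\varepsilon$. Theorem 2 supplies the other direction of the equivalence. ∎

#### 1) Bounds of the Solution

The bound in Theorem 2 is correct up to an additive constant that does not depend on $\rho$.

To see this, cut $\mathbb I$ into $n$ equal cells, and let $T$ be the left endpoint of the cell containing $Y$. For a constant $c$ we have $p_j(Y)\ge(1-c/n)p_j(T)$. Generate each $X_j$ independently as follows. With probability $1-c/n$, draw it from $p_j(T)$ and put $A_j=*$. Otherwise draw it from the normalized remainder and put $A_j=X_j$. Then $W=(T,A_1,\dots,A_n)$ separates $X$.

Given $(Y,X_1,\dots,X_n)$, the $A_j$ are independent, and each differs from $*$ with probability $O(1/n)$. Each therefore has divergence $O(1/n)$ from the law that puts mass $1-1/n$ on $*$ and spreads the rest uniformly. It follows that
$$C(X)\le H(T)+O(1)\le\log n+O(1),$$
uniformly in $\rho$.

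On the other hand, $I(X;Y)\ge h(Y)+\log(\rho n/\sqrt{2\pi e})$. Together with Theorem 2, this shows that both $\liminf_n\Delta_n$ and $\limsup_n\Delta_n$ equal $\log\rho+O(1)$ for $\rho\ge1$.

## V. NUMERICAL DATA

For a binary observable with success probability $p=p(y)$, the squared sub-Gaussian norm of the indicator is $(1-2p)/(2\log\frac{1-p}p)$ [18]. Hence
$$\theta^2=\dot p^{\,2}\,\frac{2\log\frac{1-p}p}{1-2p},\qquad\mathcal F=\frac{\dot p^{\,2}}{p(1-p)}.$$
The table compares the true weight with the weight predicted by Fisher information. The ratio tends to zero with $p$.

| $p$ | 0.5 | 0.3 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|---|
| $\theta/\sqrt{\mathcal F}$ | 1 | 0.943 | 0.703 | 0.305 | 0.118 |

For example, let $X_j\sim\mathrm{Bernoulli}(Y)$, where $Y$ has a continuous density with support $[0.01,0.1]$. By Theorems 2 and 3, the star is asymptotically optimal exactly up to $\theta_0=n\sqrt{2.5\log9}\approx2.344\,n$. Replacing each edge by a Gaussian edge with the same Fisher information would predict $3.333\,n$.
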